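# On the existence of nonlinear $n$-parameter families on compact spaces

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $n\ge 2$ and let $S$ be a compact Hausdorff space with at least $n$ points. A set $F$ of real continuous functions on $S$ is an *$n$-parameter family* if, for any distinct $x_1,\dots,x_n\in S$, the map $f\mapsto (f(x_1),\dots,f(x_n))$ is a bijection of $F$ onto $\mathbb R^n$. Motzkin [11] and Tornheim [17] showed that on an interval this property alone yields the Chebyshev theory of best approximation. Our question is which spaces $S$ carry such a family.

For linear families, the systems of Haar [8], the answer is classical: $S$ must embed in the circle, and as a proper subset if $n$ is even. This is due to Mairhuber [9], Sieklucki [15] and Curtis [3]. See also Schoenberg and Yang [14] and, for noncompact spaces, McCullough and Wulbert [10]. Curtis raised the problem for arbitrary $n$-parameter families. He obtained the same conclusion [3, Theorem 8] under the hypothesis that near each point some two members of $F$ satisfy $f_1(y)f_2(z)\ne f_1(z)f_2(y)$ for $y\neq z$. Dunham [5] studied nonlinear unisolvence on multidimensional sets, and Braess [2] extended Mairhuber's theorem to varisolvent families. Varisolvence, introduced by Rice [12], includes the requirement that a small change in the data be met by a uniformly small change in the interpolant. For $n$-parameter families on an interval this is automatic [17], but on other spaces it is not.

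Here we make no assumption on $F$ beyond its definition, and the answer turns out to be different. Throughout, $Y$ denotes the closure of the union of those components of $S$ which have more than one point. Consider the condition

> $(*)$ $S$ is first countable, and either $Y$ is homeomorphic to a (possibly empty) subset of $\mathbb R$, or $n$ is odd and $S$ is homeomorphic to the circle.

In § 2 we prove a monotonicity property that replaces the hypotheses of Curtis and Braess. It is used in § 3 to show that $(*)$ is necessary for the existence of an $n$-parameter family on any compact Hausdorff space. In § 4 we show that $(*)$ is sufficient whenever $Y$ is a $G_\delta$ set. This solves Curtis's problem for all compact metric spaces and for all totally disconnected compact spaces. It also shows that his conclusion fails without an extra hypothesis, even for a compact subset of the plane. Under the continuum hypothesis (CH), the same construction shows that $(*)$ is sufficient for every compact Hausdorff space. In § 5 we prove that this last statement is equivalent to CH. Finally, in § 6 we recover Curtis's theorem and show that its conclusion also holds whenever $F$ is $\sigma$-compact in the uniform norm.

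We work in ZFC, assume CH only where we say so, and write $\mathfrak c$ for the cardinal of $\mathbb R$.

## 2. Pencils in a 2-parameter family

By a *continuum* we mean a compact connected Hausdorff space with more than one point. We use the following standard facts about a point of a compact Hausdorff space (see [6]).

- If its component is a single point, it has a base of clopen neighborhoods.
- If its component has more than one point, each of its neighborhoods contains a continuum through it.
- It has a countable base of neighborhoods if and only if it is a $G_\delta$.

The definition of an $n$-parameter family makes sense on any space. In this section $G$ is a 2-parameter family on a Hausdorff space $X$. A *pencil with center $a$* is a set
$$L=\{g\in G: g(a)=y\},$$
where $y\in\mathbb R$. For $p\ne a$ the map $g\mapsto g(p)$ is a bijection of $L$ onto $\mathbb R$, and so defines a linear order on $L$. Distinct members of $L$ agree only at $a$. Hence all points of a continuum $I$ not containing $a$ define the same order, which we denote by $<_I$.

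Let $L,L'$ be pencils and let $q$ differ from both centers. Define the bijection $\pi_q:L\to L'$ by
$$(\pi_qg)(q)=g(q).$$
These maps are the perspectivities familiar from the theory of topological planes [13].

**LEMMA 1.** *If a continuum $I\subset X$ contains neither $q$ nor the centers of $L$ and $L'$, then $\pi_q$ is strictly monotone with respect to the orders $<_I$ on $L$ and $L'$.*

*Proof.* Fix distinct $u,v\in I$ and identify $G$ with $\mathbb R^2$ by $g\mapsto(g(u),g(v))$. A pencil with center outside $I$ becomes the graph of an increasing bijection of $\mathbb R$, and hence of a continuous function. Let $\gamma_y$ be this function for the pencil $\{g:g(q)=y\}$.

The graphs of the $\gamma_y$ partition the plane. Therefore $y\mapsto\gamma_y(0)$ is a bijection of $\mathbb R$, and $\gamma_y-\gamma_{y'}$ has constant nonzero sign when $y\ne y'$. Put
$$\lambda(g)=\gamma_{g(q)}(0).$$
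The sets $\{\lambda<\gamma_y(0)\}$ and $\{\lambda>\gamma_y(0)\}$ are the open regions below and above the graph of $\gamma_y$. Thus $\lambda$ is continuous on $\mathbb R^2$.

On $L$, the function $\lambda$ is one-to-one and is a continuous function of the coordinate $g(u)$. It is therefore strictly monotone for $<_I$. The same holds on $L'$. Since $\lambda(\pi_qg)=\lambda(g)$, the lemma follows. ∎

We now compare the orders given by two continua, which may lie in different components of $X$. The proof adapts the old observation that an automorphism of the real field preserves order because it preserves squares.

**LEMMA 2.** *If $I,J\subset X$ are continua not containing the center $a$ of a pencil $L$, then the orders $<_I$ and $<_J$ on $L$ are equal or opposite.*

*Proof.* The orders are equal if $I$ meets $J$, so let $I\cap J=\emptyset$. Replacing $I$ by a proper subcontinuum does not change $<_I$. We may therefore assume that there is a point $a'\notin I\cup J\cup\{a\}$.

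Fix $f\in L$ and $b\in J$, and let $L'$ be the pencil with center $a'$ that contains $f$. Then $L\cap L'=\{f\}$. Identify $L$ with $\mathbb R$ by $g\mapsto g(b)-f(b)$, so that $f$ becomes $0$ and $<_J$ becomes the usual order. For $q\in J$ put
$$\varphi_q=\pi_b^{-1}\circ\pi_q:L\to L .$$
Both $\pi_q$ and $\pi_b$ preserve $<_J$. Hence $\varphi_q$ is an increasing homeomorphism of $\mathbb R$ fixing $0$. Write $\varphi_q^2=\varphi_q\circ\varphi_q$.

We claim that for $g\ne f$ the set $\{\varphi_q^2(g):q\in J\}$ is a nondegenerate interval. For fixed $g,h\in L$,
$$\varphi_q(g)<_Jh\iff \pi_qg<_J\pi_bh\iff g(q)<(\pi_bh)(q),$$
which is an open condition on $q$. Next, $\varphi_q^2(g)<_Jh$ holds exactly when some $k\in L$ satisfies $\varphi_q(g)<_Jk$ and $\varphi_q(k)<_Jh$. This too is an open condition, and the same reasoning applies to the reverse inequalities. Thus $q\mapsto\varphi_q^2(g)$ is continuous, and its image is an interval. The interval contains $g$, since $\varphi_b$ is the identity.

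Suppose that $q\ne b$ and $\varphi_q(g)=g$. Then the function $\pi_qg=\pi_bg$ agrees with $g$ at both $q$ and $b$. It therefore equals $g$, so that $g\in L\cap L'$ and $g=f$. For $g\ne f$ we thus have $\varphi_q(g)\ne g$. Since $\varphi_q$ is increasing, also $\varphi_q^2(g)\ne g$. This proves the claim.

Let $\Gamma$ be the group generated by the $\varphi_q^2$, $q\in J$. By the claim, every orbit other than $\{0\}$ has an interior point. Since $\Gamma$ acts by homeomorphisms, every such orbit is open. The half-lines $(-\infty,0)$ and $(0,\infty)$ are invariant and connected, so each is a single orbit.

By Lemma 1, each $\varphi_q$ is monotone for $<_I$. Consequently $\Gamma$ preserves $<_I$. The sets $\{g:g<_If\}$ and $\{g:g>_If\}$ are therefore invariant. They are nonempty and partition $L\setminus\{f\}$, so they are the two half-lines. Thus $f$ lies between two members of $L$ for $<_I$ if and only if it does so for $<_J$. As $f$ was arbitrary, the two orders have the same betweenness relation, and hence are equal or opposite. ∎

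## 3. A necessary condition

We return to the compact space $S$ and its closed subset $Y$.

**LEMMA 3.** *If $S$ carries an $n$-parameter family $F$, and $E\subset S$ has $n-1$ points, then there is a continuous injection of $Y\setminus E$ into $\mathbb R$.*

*Proof.* Assume $Y\neq\emptyset$. Choose $a\in E$ and put $D=E\setminus\{a\}$. The members of $F$ that vanish on $D$ restrict to a 2-parameter family $G$ on $S\setminus D$. The points lying on continua contained in $S\setminus E$ form a dense subset $Y_0$ of $Y\setminus E$. Fix $b\in Y_0$, and let $g_s\in G$ be determined by
$$g_s(a)=0,\qquad g_s(b)=s .$$

For each $p\notin E$ the map $s\mapsto g_s(p)$ is a bijection of $\mathbb R$. By Lemma 2 it is monotone if $p\in Y_0$. It fails to be monotone exactly when
$$(g_r(p)-g_s(p))\,(g_t(p)-g_s(p))>0\quad\text{for some } r<s<t,$$
and this is an open condition on $p$. Hence it is strictly monotone for every $p\in Y\setminus E$.

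Choose $f\in G$ with $f(a)=1$. For $p\in Y\setminus E$ let $\theta(p)$ be the unique $s$ with $g_s(p)=f(p)$. Since $f\ne g_s$, these two functions agree at no more than one point of $S\setminus D$. So $\theta$ is injective.

If $\theta(p)=s$ and $\varepsilon>0$, then $f(p)$ lies strictly between $g_{s-\varepsilon}(p)$ and $g_{s+\varepsilon}(p)$. The same is true at all $q\in Y\setminus E$ near $p$. Monotonicity at $q$ then gives $|\theta(q)-s|<\varepsilon$. So $\theta$ is continuous. ∎

We need two results of Curtis.

(C1) *The circle carries no $m$-parameter family with $m$ even* [3, Corollary to Theorem 2].

(C2) *A compact connected Hausdorff space embeds in the circle if each of its points has a neighborhood admitting a continuous injection into $\mathbb R$* [3, Lemma 5, with $f_2=1$].

**THEOREM 1.** *Let $n\geq2$. If a compact Hausdorff space $S$ with at least $n$ points carries an $n$-parameter family, then $(*)$ holds.*

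*Proof.* Given $x\in S$, choose distinct members $f,g$ of the family with $f(x)=g(x)$. The set $\{f=g\}$ is a finite $G_\delta$. Hence $\{x\}$ is a $G_\delta$, and $S$ is first countable.

Suppose $Y\ne\emptyset$. It has no isolated points, so its nonempty relatively open subsets are infinite. If $Y$ is disconnected, write it as the disjoint union of nonempty compact sets $Y_1,Y_2$. Lemma 3 with $E\subset Y_2$ embeds $Y_1$ in $\mathbb R$, and with $E\subset Y_1$ it embeds $Y_2$. After translating one of the images, we obtain an embedding of $Y$.

If $Y$ is connected, then Lemma 3, with $E$ chosen to miss a given point, verifies the hypothesis of (C2). So $Y$ is an arc or a circle. In the second case we argue as in [3]. The family restricts to an $n$-parameter family on $Y$, so $n$ is odd by (C1). If there were a point $x\in S\setminus Y$, the members vanishing at $x$ would restrict to an $(n-1)$-parameter family on $Y$, contrary to (C1). Hence $S=Y$. ∎

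## 4. Construction of $n$-parameter families

Put $Z=S\setminus Y$, and let $\mathcal P$ be the set of real polynomials of degree less than $n$. Our families will consist of the functions
$$f_P(p)=\sigma_p\big(P(t(p))\big),\qquad P\in\mathcal P,$$
where $t:S\to\mathbb R$ is injective and each $\sigma_p$ is a bijection of $\mathbb R$. Unique interpolation is then automatic. Neither $t$ nor the $\sigma_p$ need be continuous, and the task is to choose them so that every $f_P$ is continuous.

We define the $f_P$ one at a time, in an order that forces only finitely many values on $Z$ at each step. Orderings with finiteness properties of this kind occur in the work of Davies [4] on coverings of the plane.

**LEMMA 4.** *If $Z$ has at most $\mathfrak c$ points, there are an injection $t:Z\to(1,2)$ and a well-ordering $\prec$ of $\mathcal P$ with the following properties.*

(i) *Each $P$ has fewer than $\mathfrak c$ predecessors.*

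(ii) *For each $P$ the set*
$$E_P=\{p\in Z: P(t(p))=Q(t(p))\text{ for some }Q\prec P\}$$
*is finite.*

(iii) *$E_P$ is empty for $\mathfrak c$ polynomials $P$.*

*Proof.* Let $B$ be a transcendence basis of $\mathbb R$ over $\mathbb Q$. By adding integers to its elements we may assume $B\subset(1,2)$. Split $B$ into two sets $B_1,B_2$ of cardinal $\mathfrak c$, and let $t$ be any injection of $Z$ into $B_1$. For $A\subset B$ let $K_A$ be the field of real numbers algebraic over $\mathbb Q(A)$. The fields $K_A$ with $A$ finite are countable, and their union is $\mathbb R$.

Well-order $B$ so that each element has fewer than $\mathfrak c$ predecessors. For distinct finite subsets of $B$, write $A<A'$ if the largest element of their symmetric difference belongs to $A'$. This is a well-ordering which extends proper inclusion, and each finite set has fewer than $\mathfrak c$ predecessors. Let $A(P)$ be the first finite set $A$ for which $K_A$ contains the coefficients of $P$. Order $\mathcal P$ according to $A(P)$, well-ordering arbitrarily each countable class on which $A(P)$ is constant. Then (i) holds.

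We claim that
$$\tau\in B,\quad Q\prec P,\quad P(\tau)=Q(\tau)\quad\Longrightarrow\quad \tau\in A(P).\tag{1}$$
Suppose instead that $\tau\notin A(P)$. Then $P$ has its coefficients in $K=K_{B\setminus\{\tau\}}$, over which $\tau$ is transcendental. The nonzero polynomial $P-Q$ vanishes at $\tau$, so $Q\notin K[x]$. Hence $\tau\in A(Q)$.

Put $A=A(Q)\setminus\{\tau\}$. The number $P(\tau)=Q(\tau)$ is algebraic over $\mathbb Q(A)(\tau)$. So there is a nonzero $H\in\mathbb Q(A)[x,y]$ with $H(\tau,P(\tau))=0$. The polynomial $H(x,P(x))\in K[x]$ vanishes at $\tau$ and therefore vanishes identically. For all but finitely many rational $r$, the polynomial $H(r,y)$ is nonzero, and then $P(r)\in K_A$. By Lagrange interpolation the coefficients of $P$ lie in $K_A$. Thus $A(P)\le A<A(Q)$, which contradicts $Q\prec P$.

This proves (1), which gives (ii). If $P$ is a constant $b\in B_2$, then $A(P)=\{b\}$ does not meet $t(Z)$. So (1) also gives (iii). ∎

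**LEMMA 5.** *Let $V\subset Z$ be open, let $N\subset V$ be $\sigma$-compact, and let $g\in C(S)$ and $\mathcal H\subset C(S)$. Suppose that either*

(a) *the set $M=\{h(p):h\in\mathcal H,\ p\in V\}$ has cardinal less than $\mathfrak c$, or*

(b) *$\mathcal H$ is countable.*

*Then there are a set $U$ with $N\subset U\subset V$ and a function $f\in C(S)$ such that $f=g$ outside $U$, and $f(p)\ne h(p)$ for all $p\in U$ and $h\in\mathcal H$. In case (a) we may take $f(U)$ to be countable.*

*Proof.* Each point of $Z$ has a base of neighborhoods that are clopen in $S$. Hence $N$ is covered by countably many clopen sets $W_1,W_2,\ldots\subset V$, which we may take to be pairwise disjoint. Let $U$ be their union. Each $W_j$ is compact and zero-dimensional. So the locally constant functions with values in any given dense subset of $\mathbb R$ are dense in $C(W_j)$.

In case (a), $\mathbb R\setminus M$ is dense. Choose a locally constant $f_j:W_j\to\mathbb R\setminus M$ with $|f_j-g|<1/j$ on $W_j$. It takes finitely many values.

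In case (b), consider for each $h\in\mathcal H$ the set of $u\in C(W_j)$ for which $u-h$ has no zero. This set is open. It is also dense, because locally constant functions with nonzero values are dense. By Baire's theorem some $f_j$ belongs to all these sets and satisfies $|f_j-g|<1/j$ on $W_j$.

In both cases let $f=f_j$ on $W_j$ and $f=g$ outside $U$. The functions $f_j-g$, extended by zero, are continuous on $S$, have disjoint supports, and have norm less than $1/j$. Their sum $f-g$ is therefore continuous. ∎

**THEOREM 2.** *Let $n\ge2$ and let $S$ be a compact Hausdorff space with at least $n$ points that satisfies $(*)$. If $Y$ is a $G_\delta$ in $S$, or if CH holds, then $S$ carries an $n$-parameter family.*

*Proof.* If $S$ is a circle and $n$ is odd, take the trigonometric polynomials of degree at most $(n-1)/2$. Otherwise there is an embedding $t:Y\to[0,1]$. By Arhangel'skii's theorem [1], a first countable compact Hausdorff space has at most $\mathfrak c$ points. So Lemma 4 applies, and it extends $t$ to an injection $t:S\to\mathbb R$. By (iii) we can assign to the pairs $(p,y)\in Z\times\mathbb R$ distinct polynomials $P_{p,y}$ with $E_{P_{p,y}}=\emptyset$.

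By recursion along $\prec$ we construct $f_P\in C(S)$ such that
$$f_P=P\circ t\quad\text{on }Y,\tag{2}$$
$$f_P(p)=f_Q(p)\iff P(t(p))=Q(t(p))\qquad(p\in Z,\ Q\prec P).\tag{3}$$
When $Y$ is a $G_\delta$ we also require $f_P(Z)$ to be countable.

Suppose this has been done for all $Q\prec P$. We first prescribe $f_P$ on a finite set $E\subset Z$.

- If $P=P_{p,y}$ for some pair $(p,y)$, and $f_Q(p)\ne y$ for all $Q\prec P$, let $E=\{p\}$ and prescribe the value $y$ at $p$.
- In all other cases let $E=E_P$. At $p\in E$ prescribe the value $f_Q(p)$, where $Q\prec P$ satisfies $Q(t(p))=P(t(p))$. By (3) at the earlier steps, this does not depend on the choice of $Q$.

The prescribed values satisfy (3) on $E$. In the first case both sides of (3) are false, and in the second case (3) follows from the earlier steps. By Tietze's theorem there is a $g\in C(S)$ which equals $P\circ t$ on $Y$ and takes the prescribed values on $E$.

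Put $V=Z\setminus E$ and $\mathcal H=\{f_Q:Q\prec P\}$. Since $E\supset E_P$, the right side of (3) is false for all $p\in V$. So it remains to change $g$ on $V$ in such a way that it differs from every member of $\mathcal H$ at every point of $V$.

If $Y$ is a $G_\delta$, then so is $Y\cup E$, and $V$ is $\sigma$-compact. The values taken on $V$ by members of $\mathcal H$ form a union of fewer than $\mathfrak c$ countable sets, which has cardinal less than $\mathfrak c$. Lemma 5(a) with $N=V$ gives $f_P$, and $f_P(Z)$ is countable.

If $Y$ is not a $G_\delta$, then CH holds by assumption, and $\mathcal H$ is countable by (i). For $Q\prec P$ the compact set $\{g=f_Q\}$ meets $Y$ in at most $n-1$ points, by (2). Its intersection with $V$ is thus obtained from it by deleting finitely many points, and is $\sigma$-compact by first countability. Apply Lemma 5(b) with
$$N=\bigcup_{Q\prec P}\{p\in V:g(p)=f_Q(p)\}.$$
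The resulting function $f_P$ differs from each $f_Q$ everywhere on $U$. It does so on $V\setminus U$ as well, since that set misses $N$ and $f_P=g$ there. This completes the recursion.

By (2) and (3), for each $p\in S$ the formula
$$\sigma_p\big(P(t(p))\big)=f_P(p)$$
defines an injection $\sigma_p:\mathbb R\to\mathbb R$. It is the identity if $p\in Y$. If $p\in Z$ it is also surjective, since each value $y$ is taken at $p$ no later than at the step $P_{p,y}$.

For distinct $x_1,\dots,x_n\in S$, the equations $f_P(x_i)=y_i$ are now equivalent to
$$P(t(x_i))=\sigma_{x_i}^{-1}(y_i),\qquad i=1,\dots,n.$$
The numbers $t(x_i)$ are distinct, so there is exactly one solution $P\in\mathcal P$. Hence $\{f_P:P\in\mathcal P\}$ is an $n$-parameter family. ∎

**COROLLARY.** *Let $n\geq 2$ and let $S$ be a compact Hausdorff space with at least $n$ points.*

(a) *If $S$ is metrizable, it carries an $n$-parameter family if and only if either $Y$ embeds in $\mathbb R$, or $n$ is odd and $S$ is a circle.*

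(b) *If $S$ is totally disconnected, it carries an $n$-parameter family if and only if it is first countable.*

*Proof.* A metric space is first countable and its closed sets are $G_\delta$. In a totally disconnected space $Y$ is empty. Apply Theorems 1 and 2. ∎

For example, the plane set
$$\big([-1,1]\times\{0\}\big)\cup\{(0,1/k):k=1,2,\dots\}$$
carries an $n$-parameter family for every $n\ge2$. It does not embed in the circle, since an embedding would map the segment onto a neighborhood of the image of $(0,0)$. If each point $(0,1/k)$ is replaced by the segment $[0,1/k]\times\{1/k\}$, then $Y=S$, and no $n$-parameter family exists for any $n\ge2$, although every component is an arc. By (b), the double arrow space carries $n$-parameter families for all $n\geq2$, although it is not even metrizable.

## 5. The role of the continuum hypothesis

Let $S_0$ be the Alexandroff duplicate of $[0,1]$. It consists of $[0,1]$ together with an isolated point $x'$ for each $x\in[0,1]$. The basic neighborhoods of $x\in[0,1]$ are the sets
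$$W\cup\{w':w\in W,\ w\ne x\},$$
where $W$ is an open neighborhood of $x$ in $[0,1]$. This space is compact, Hausdorff and first countable, and $Y=[0,1]$. So it satisfies $(*)$.

The counting argument below is of a type due to Sierpiński [16]. Erdős [7] used a similar argument for Wetzel's interpolation problem.

**THEOREM 3.** *For each fixed $n\ge2$ the following are equivalent.*

(a) *CH holds.*

(b) *Every compact Hausdorff space with at least $n$ points that satisfies $(*)$ carries an $n$-parameter family.*

(c) *$S_0$ carries an $n$-parameter family.*

*Proof.* Theorem 2 shows that (a) implies (b), and clearly (b) implies (c). Suppose that $F$ is an $n$-parameter family on $S_0$ and that $\mathfrak c>\aleph_1$. Choose a set $D\subset[0,1]$ of $n-2$ points, and put $D'=\{x':x\in D\}$. For $f\in C(S_0)$ let
$$\Delta(f)=D\cup\{x\in[0,1]:f(x)\ne f(x')\}.$$
This set is countable. Indeed, if $|f(x)-f(x')|\ge\varepsilon>0$ for infinitely many $x$, then $f$ is discontinuous at any accumulation point of these $x$.

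Take $T\subset(0,\infty)$ of cardinal $\aleph_1$. For $s\in T$ and $u<0$, let $f_s$ and $g_u$ be the members of $F$ that vanish on $D'$ and satisfy
$$f_s(0)=0,\quad f_s(1)=s,\qquad g_u(0)=1,\quad g_u(1)=u.$$
The difference $f_s-g_u$ has a zero $x(s,u)\in(0,1)$. It has no other zero outside $D'$, and therefore
$$x(s,u)\in\Delta(f_s)\cup\Delta(g_u).\tag{4}$$

Distinct functions $f_s$ already agree on the $n-1$ points of $D'\cup\{0\}$, so they agree nowhere in $(0,1)$. The same is true of the $g_u$. Hence $x(s,u)$ is injective in each variable when the other is fixed.

For each $s\in T$, then, only countably many $u$ satisfy $x(s,u)\in\Delta(f_s)$. Since $\mathfrak c>\aleph_1$, some $u<0$ satisfies this for no $s\in T$. By (4), the countable set $\Delta(g_u)$ contains the $\aleph_1$ distinct points $x(s,u)$, $s\in T$. This contradiction shows that (c) implies (a). ∎

Thus, if ZFC is consistent, it does not decide whether $S_0$ carries an $n$-parameter family. We give no criterion for the remaining case, in which CH fails, $(*)$ holds, and $Y$ is not a $G_\delta$.

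## 6. Embedding of the whole space

We finish by relating Theorem 1 to the classical conclusion. Curtis's determinant hypothesis makes $p\mapsto[f_1(p):f_2(p)]$ a continuous injection into the projective line near each nonisolated point. It therefore implies (c) below, and the implication from (c) to (a) is in substance his theorem.

Condition (b) holds for families whose members depend continuously, in the uniform norm, on their values at $n$ fixed points; this is the varisolvent situation of Braess [2]. It also holds for boundedly compact families, with no assumption of continuous dependence.

**THEOREM 4.** *For $n\ge2$ and a compact Hausdorff space $S$ with at least $n$ points, the following are equivalent.*

(a) *$S$ embeds in the circle, and as a proper subset if $n$ is even.*

(b) *$S$ carries an $n$-parameter family that is $\sigma$-compact in the uniform norm.*

(c) *$S$ carries an $n$-parameter family, and each point has a neighborhood admitting a continuous injection into $\mathbb R$.*

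*Proof.* If (a) holds, algebraic or trigonometric polynomials give a linear $n$-parameter family, and so (b) holds.

Let $F$ be as in (b) and let $x\in S$. Choose a set $E$ of $n-1$ points not containing $x$, and a point $a\in E$. Let $g_s\in F$ vanish on $E$ and satisfy $g_s(x)=s$. The set $\{g_s:s\in\mathbb R\}$ is closed in $F$, hence $\sigma$-compact, and evaluation at $x$ maps it continuously and bijectively onto $\mathbb R$. By Baire's theorem, the image of some compact subset contains an interval $[\alpha,\beta]$ with $\alpha<\beta$. On this interval $s\mapsto g_s$ is continuous in norm.

Choose $f\in F$ vanishing on $E\setminus\{a\}$, with $f(a)=1$ and $\alpha<f(x)<\beta$. On some neighborhood $N$ of $x$ missing $E$ we have $g_\alpha<f<g_\beta$. For $p\in N$, the unique $s=\theta(p)$ with $g_s(p)=f(p)$ lies in $[\alpha,\beta]$, by the intermediate value theorem. The map $\theta:N\to[\alpha,\beta]$ has closed graph and so is continuous. It is injective, as in Lemma 3. This proves (c).

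Assume (c). By Theorem 1 we may suppose that $Y$ embeds in $\mathbb R$, so that every component of $S$ is a point or an arc. It is enough to place each component in a clopen set that embeds in $\mathbb R$. For then $S$ is a finite disjoint union of such sets, and itself embeds in $\mathbb R$. For a one-point component the required set exists by (c).

Let the component be an arc $I$ with end points $e_0,e_1$. A continuous real injection defined near a point $x\in I\setminus\{e_0,e_1\}$ maps a subarc of $I$ onto a neighborhood of the image of $x$. So all points near $x$ lie in $I$. It follows that
$$S'=S\setminus(I\setminus\{e_0,e_1\})$$
is compact, and $\{e_0\}$ and $\{e_1\}$ are components of $S'$.

Choose a continuous real injection $\theta_i$ near $e_i$. After an affine change, we may assume that $\theta_i(e_i)=0$ and that $\theta_i$ maps a subarc of $I$ beginning at $e_i$ onto $[0,1]$. Take disjoint sets $V_i\ni e_i$, clopen in $S'$, on which $\theta_i$ is defined and $|\theta_i|<1$. By injectivity, $\theta_i<0$ on $V_i\setminus\{e_i\}$.

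The set $V_0\cup I\cup V_1$ is closed, and so is its complement $S'\setminus(V_0\cup V_1)$. Map it into $\mathbb R$ by $\theta_0$ on $V_0$, by $1-\theta_1$ on $V_1$, and on $I$ by a homeomorphism onto $[0,1]$ sending $e_i$ to $i$. This is a continuous injection of a compact set, and hence an embedding. ∎
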